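\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\noise}{\mathsf{N}_\rho}
\newcommand{\trunc}{\mathsf{M}}
\newcommand{\dG}{\mathrm{dist}_{\mathrm{G}}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\Prx}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
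\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Semidefinite Complexity of Sparsifying\\ Gaussian Suprema and Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Nadimpalli, O'Donnell and Servedio showed that the supremum of any Gaussian process is close to a maximum of boundedly many affine functions. We show that, in the worst case, arbitrary linear and semidefinite programs are no more concise than such maxima, up to the constant in the exponent. For $0<\delta<1/2$ and $n\ge\delta^{-C}$ we construct a symmetric set $T\subset\R^n$ for which $K=\{x:\sup_{t\in T}t\cdot x\le1\}$ has Gaussian measure $1/2$, and every projection of a spectrahedron of size $\exp(\delta^Cn)$ disagrees with $K$ on more than a $1/2-\delta$ fraction of Gaussian space. No containment between the two sets is assumed. The linear dependence on $n$ is optimal. The best previous bound was $2^{\Omega(\delta\sqrt n)}$, for intersections of halfspaces.

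Three consequences follow.
\begin{itemize}
\item \textbf{Sparsifiers of Gaussian Suprema:} Approximating a Gaussian supremum in $L^1$ to within $\eps$ times its mean can require a semidefinite program of size $\exp(\Omega(1/\eps^2))$. This matches the known upper bound for shifted subprocesses.
\item \textbf{Convex Sets of Bounded Width:} Approximating a convex set of geometric width $r$ to error $\eps$ can require semidefinite size $\exp(\Omega(r^4/\eps^2))$. The exponent is optimal up to powers of $\log(1/\eps)$.
\item \textbf{The Cost of a Convex Representation:} A ReLU network with one hidden layer and polynomial size decides membership in $K$ with any fixed accuracy, while input-convex networks of any depth need exponential size to achieve advantage $\delta$.
\end{itemize}
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

There are two standard ways to shorten the description of a convex object. One can discard most of its constraints, which is \emph{sparsification}. Or one can add auxiliary variables and write the object as a projection of a simpler one, which gives an \emph{extended formulation}, or \emph{lift}. Lifts can be exponentially smaller than any list of constraints in the original space, and they are the reason that linear and semidefinite programs are so expressive. This paper asks whether, over Gaussian space, lifts can improve on the general guarantees that sparsification provides.

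\paragraph{Background: Sparsification over Gaussian Space.}
Let $\bg\sim N(0,I_n)$. For a bounded set $T\subset\R^n$ write
\[
f_T(x):=\sup_{t\in T}t\cdot x,\qquad w(T):=\E[f_T(\bg)].
\]
Thus $f_T(\bg)$ is the supremum of the canonical Gaussian process on $T$. De, Nadimpalli, O'Donnell and Servedio~\cite{DNOS} proved that $f_T$ is within $\eps\, w(T)$, in $L^1$, of a function $\max_{s\in S}\{s\cdot x+c_s\}$, where $S\subseteq T$ and $|S|$ depends only on $\eps$. Nadimpalli~\cite{Nad} reduced their doubly exponential bound on $|S|$ to $\exp(O(1/\eps^2))$, and showed that this is optimal under the restriction $S\subseteq T$.

These theorems also give polytopes that approximate convex sets in the \emph{Gaussian distance} $\dG(K,L):=\Prx[\bg\in K\triangle L]$. In particular, every convex set in $\R^n$ is $\eps$-close to an intersection of $2^{O_\eps(n)}$ halfspaces~\cite[Corollary~3]{GHK}. The best known lower bound is $2^{\Omega(\sqrt n)}$. It is due to De, Nadimpalli and Servedio~\cite{DNS}, who asked for the correct order at constant error.

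\paragraph{Lifts.}
The explicit hard examples in~\cite{DNS} are the $\ell_1$ and $\ell_2$ balls, and the exponential lower bound in~\cite{DNOS} uses a cone over the $\ell_2$ ball. All three become easy once lifts are allowed.

\begin{definition}\label{def:lift}
A \emph{semidefinite lift of size $R$} of a set $L\subseteq\R^n$ is a representation
\[
L=\{x:\ \text{there is a $y$ with }(x,y)\in\mathcal A\text{ and }A(x,y)\succeq0\},
\]
where $y$ has any finite dimension, $\mathcal A$ is an affine subspace, and $A$ is an affine map into the real symmetric $R\times R$ matrices. The least such $R$ is denoted $\sxc(L)$. For $\psi:\R^n\to\R$ we write $\sxc(\psi)$ for the $\sxc$ of its epigraph.
\end{definition}

A polytope with $R$ facets or $R$ vertices has $\sxc\le R$, as does any projection of it. A maximum of $R$ affine functions has $\sxc\le R$. The model also covers infinite sparsifiers: if $S\subset\R^{n+1}$ is nonempty and bounded, then $x\mapsto\sup_{(s,c)\in S}\{s\cdot x+c\}$ has $\sxc$ at most $\sxc(S)+1$ (see Section~\ref{sec:prelim-lifts}). The three examples above have $\sxc=O(n)$.

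There is a second reason to hope that lifts help. Every convex set is $\eps$-close to a polynomial threshold function of degree $O_\eps(\sqrt n)$~\cite{KOS}, so it has an approximate description with only $n^{O_\eps(\sqrt n)}$ parameters. That description is not convex. Could a convex program of similar size do the same job?

\paragraph{This Work: An Exponential Correlation Bound.}
The answer is no, even if the program only has to do slightly better than guessing.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $0<\delta<1/2$ and $n\ge\delta^{-C}$. There is a finite symmetric set $T\subset\R^n$, with $\|t\|\le\delta^{-C}/\sqrt n$ for all $t\in T$, such that $K=\{x:f_T(x)\le1\}$ has Gaussian measure $1/2$ and
\[
\dG(K,L)>\frac12-\delta\qquad\text{for every $L\subseteq\R^n$ with }\sxc(L)\le\exp(\delta^Cn).
\]
\end{theorem}

Together with the upper bound of~\cite{GHK}, this answers the question of~\cite{DNS} at every constant error and in all three models at once.

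\begin{corollary}\label{cor:order}
Fix $0<\eps<1/2$. The size needed to $\eps$-approximate a worst-case convex subset of $\R^n$ in Gaussian distance is $2^{\Theta_\eps(n)}$, whether the approximator is an intersection of halfspaces, a projection of such an intersection, or a projection of a spectrahedron.
\end{corollary}

Section~\ref{sec:intro-apps} gives applications of Theorem~\ref{thm:main}, and Section~\ref{sec:techniques} outlines its proof. Sections~\ref{sec:discussion} and~\ref{sec:related} discuss its scope and its relation to earlier work.

\subsection{Applications of Theorem~\ref{thm:main}}\label{sec:intro-apps}

\subsubsection{Sparsifiers of Gaussian Suprema}

For sparsifiers whose vectors may lie outside $T$, the known lower bound is $\exp(\widetilde\Omega(1/\sqrt\eps))$~\cite{DNOS}. We obtain the optimal bound, for a much larger class of approximators.

\begin{theorem}\label{thm:suprema}
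There are absolute constants $c,\eps_0>0$ such that for every $0<\eps<\eps_0$ there is a finite symmetric set $T\subset\R^n$, with $n=O(1/\eps^2)$, for which every $\psi:\R^n\to\R$ with $\sxc(\psi)\le\exp(c/\eps^2)$ satisfies
\[
\Prx\big[|f_T(\bg)-\psi(\bg)|>3\eps\, w(T)\big]>\frac13,
\qquad\text{and hence}\qquad
\E|f_T(\bg)-\psi(\bg)|>\eps\, w(T).
\]
\end{theorem}

So the shifted subprocesses of~\cite{DNOS,Nad} are, in the worst case and up to the constant in the exponent, the smallest semidefinite programs that approximate Gaussian suprema.

\subsubsection{Convex Sets of Bounded Width}

A convex set has \emph{geometric width at most $r$} if it is an intersection of halfspaces $\{x:u\cdot x\le r_u\}$ with $\|u\|=1$ and $0\le r_u\le r$. Such sets are the Gaussian counterparts of narrow CNF formulas, and sparsifying them was the original goal of~\cite{DNOS}. For $r\ge1$ they can be $\eps$-approximated using $\exp(r^4\eps^{-2}\,\mathrm{polylog}(1/\eps))$ halfspaces~\cite[Theorem~4]{Nad}. The known lower bounds on the number of halfspaces are $\exp(\Omega(r^2))$ for constant $\eps$~\cite{Nad} and $\exp(\Omega(1/\eps))$ for $r=1$~\cite{DNOS}.

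\begin{theorem}\label{thm:width}
There are absolute constants $c,\eps_0>0$ such that for all $r\ge1$ and $0<\eps<\eps_0$ there is a convex set $K'$ of geometric width at most $r$ for which $\dG(K',L)\le\eps$ implies $\sxc(L)\ge\exp(cr^4/\eps^2)$.
\end{theorem}

\subsubsection{The Cost of a Convex Representation}

An \emph{input-convex network}~\cite{AXK} is a feedforward ReLU network, of any depth and with skip connections, in which every weight leaving a hidden neuron is nonnegative. This restriction guarantees that the output is a convex function of the input.

\begin{theorem}\label{thm:networks}
Fix $\delta,\eps\in(0,1/2)$ and let $K\subset\R^n$ be the set from Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] We have $\dG(K,\{\psi\le1\})\le\eps$ for a polynomial $\psi$ of degree $O_{\delta,\eps}(1)$, and also for a ReLU network $\psi$ with one hidden layer and $n^{O_{\delta,\eps}(1)}$ neurons.
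\item[(ii)] Every input-convex network $\psi$ with $\dG(K,\{\psi\le1\})\le1/2-\delta$ has $2^{\Omega_\delta(n)}$ neurons.
\end{enumerate}
\end{theorem}

\subsection{Techniques}\label{sec:techniques}

Lower bounds for approximate lifts usually start from inclusions $P\subseteq L\subseteq Q$, which provide a fixed slack matrix to analyze. Closeness in Gaussian measure provides neither inclusion. The following example shows the difficulty. Let $\chi(u)\in\bits^m$ list $m=\Delta k$ random parities of arity five in the bits $u\in\bits^k$, where $\Delta$ is a large constant. A Gaussian vector $a\in\R^m$ almost always satisfies
\begin{equation}\label{eq:refutation}
\max_u a\cdot\chi(u)\le2\sqrt{mk}.
\end{equation}
Certifying this is a form of the hard problem of refuting random XOR formulas~\cite{Gri,Sch}. Yet the convex set defined by \eqref{eq:refutation} is trivial to approximate, since $\R^m$ does so. It differs from $\R^m$ at points such as $\rho\chi(u)$ with $\rho\gg\Delta^{-1/2}$, but the Gaussian measure does not see this difference. Our task is to make it visible.

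\paragraph{Points That Small Lifts Cannot Avoid.}
We first show that a set with large Gaussian measure and a small lift comes within constant distance of $\sqrt{2/\pi}\,\rho\chi(u)$ for most $u$ (Proposition~\ref{prop:avoid}). This uses only that $\chi(u)$ is $\Omega(k)$-wise independent. The argument adapts a recent method for proving extension complexity lower bounds~\cite{BI}.

\paragraph{Making These Points Visible.}
The main new idea is to add a strong Gaussian external field:
\[
f(a,v)=\max_{u\in\bits^k}\big\{a\cdot\chi(u)+\kappa\, v\cdot u\big\},\qquad \sqrt\Delta\ll\kappa\ll\Delta.
\]
The field forces the maximizer to be close to $\sign(v)$. So each typical point $x=(a,v)$ selects one of the unavoidable points, namely $p(x)=(\sqrt{2/\pi}\,\rho\chi(\sign v),0)$, and moving from $x$ towards $p(x)$ \emph{increases} $f$ at rate $\Omega(k)$. Moving a fraction of order $1/\sqrt k$ of the way increases $f$ by a standard deviation, while the law of the moved point stays comparable to the Gaussian. This motion therefore carries a constant amount of Gaussian mass out of a sublevel set of $f$. By convexity, it cannot carry $x$ out of a set that contains $p(x)$. The two kinds of set must be a constant distance apart.

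\paragraph{Amplification.}
To reach error $1/2-\delta$ we take the maximum of $f$ over $\mathrm{poly}(1/\delta)$ independent blocks, with a threshold that each block rarely exceeds. Running the motion backwards spreads the rare event $\{f>\theta\}$ over a much larger set, and it essentially cannot raise the probability of lying in a set with a small lift. A few blocks that have been spread out in this way are statistically hidden among the others. Hence a small lift accepts a Gaussian point almost as often as it accepts a Gaussian point conditioned to lie in $K$.

\subsection{Discussion}\label{sec:discussion}

\paragraph{Tightness.}
The dependence on $n$ in Theorem~\ref{thm:main} is optimal by Corollary~\ref{cor:order}. The theorem remains meaningful for $\delta$ as small as a fixed negative power of $n$. This range cannot be extended beyond order $n^{-1/2}$, because every symmetric convex set of measure $1/2$ agrees with a Euclidean ball with advantage $\Omega(1/\sqrt n)$~\cite{DS}. Our constant $C$ is very large, and we do not determine its best value. We also do not determine how $\sxc$ grows with $1/\eps$ in Corollary~\ref{cor:order}.

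\paragraph{Counting and Proper Learning.}
The set $K$ is specified by $O(n\log n)$ bits and one real threshold, so its hardness does not come from the amount of information in it. Indeed, the polynomial approximations of~\cite{KOS} prevent a count of parameters from giving more than $n^{O(\sqrt n)}$ at constant error. One motivation in~\cite{DNS} was the search for a \emph{proper} learning algorithm for convex sets that runs in that amount of time. Theorem~\ref{thm:main} shows that such an algorithm cannot write its hypothesis as a list of halfspaces, a list of vertices, or a linear or semidefinite program.

\subsection{Related Work}\label{sec:related}

\paragraph{Gaussian Approximation by Polytopes.}
The closest earlier statement is Theorem~44 of~\cite{DNS}. For $\delta=\omega(n^{-1/2}\log n)$ it gives a convex set that needs $2^{\Omega(\delta\sqrt n)}$ halfspaces at error $1/2-\delta$. Gorodzha, Hoehner and Kur~\cite{GHK} study approximation with few vertices. Their lower bound for the cube, under Lebesgue measure, also uses convexity to turn a misplaced point into a volume error. In our argument there are exponentially many such points, and the one that is used depends on the point being moved.

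\paragraph{Extension Complexity.}
The equivalence between lifts and factorizations is due to Yannakakis~\cite{Yan} for linear programs and to~\cite{FMPTW,GPT} for semidefinite programs. Replacing the factors by low-degree functions is the approach of~\cite{CLRS,LRS,KMR}, whose lower bounds concern relaxations that contain every feasible solution. The recent paper~\cite{BI} obtains exponential lower bounds for linear and semidefinite formulations, and for their approximations, from bounded independence. Its Theorem~3.4 shows that a positive semidefinite function on the cube is, after noise, close to a positive semidefinite polynomial of low degree. The proof there factors the noisy function and truncates the factor. Our Lemma~\ref{lem:psd} is a statement of the same form, proved by the same strategy, and we claim no novelty for it. We include a proof in the range of parameters that we need. Truncating a noise operator to low degree is also in the spirit of pseudo-calibration~\cite{BHKKMP}.

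\paragraph{Networks and Hardness Amplification.}
Hertrich and Loho~\cite{HL} derive worst-case lower bounds for monotone and input-convex networks from extension complexity. Theorem~\ref{thm:networks}(ii) uses the same connection, with Gaussian inputs. Our use of a conjunction of rarely violated constraints resembles hardness amplification by the tribes function~\cite{OD}, although the analysis is different.

\section{Preliminaries}\label{sec:prelim}

Random variables are written in boldface. The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $B$. For matrices, $\langle X,Y\rangle=\tr(X^{\top}Y)$ and $\|\cdot\|_F$ is the corresponding norm. We set $\sign(0)=1$ and apply $\sign$ to vectors coordinatewise. Throughout, $c_0:=\sqrt{2/\pi}$.

\subsection{Gaussian Measure}

We write $\gamma$ for the standard Gaussian measure in any dimension. In one dimension its density is $\varphi$ and its upper tail is $\tail$.

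\begin{fact}\label{fact:gauss}
Let $E\subseteq\R^n$ be measurable.
\begin{enumerate}
\item[(i)] If $\gamma(E)\ge1-\tail(\tau)$ with $\tau\in\R$, then $\gamma(E+tB)\ge1-\tail(\tau+t)$ for $t\ge0$.
\item[(ii)] For $\tau>0$ and $t\ge0$ we have $\tail(\tau+t)\le e^{-\tau t}\,\tail(\tau)$ and $\tail(\tau)\le\varphi(\tau)/\tau$. For large $\tau$ we have $e^{-\tau^2}\le\tail(\tau)\le e^{-\tau^2/2}$.
\item[(iii)] For $y\in\R^n$ and $t\in\R$ we have $|\gamma(E+y)-\gamma(E)|\le\|y\|$ and $|\gamma(e^tE)-\gamma(E)|\le|t|\sqrt n$.
\end{enumerate}
\end{fact}

Item (i) is the Gaussian isoperimetric inequality~\cite{Bor}, and (ii) is elementary. Item (iii) follows by differentiation and Cauchy--Schwarz; for example, $\frac{d}{dt}\gamma(e^tE)$ is the covariance of $n-\|\bg\|^2$ with the indicator of $e^tE$. It implies that for every seminorm $f$ on $\R^n$ and all $0<\theta_1\le\theta_2$,
\begin{equation}\label{eq:anti}
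\Prx[\theta_1\le f(\bg)\le\theta_2]\le\sqrt n\,\ln(\theta_2/\theta_1).
\end{equation}

\begin{lemma}\label{lem:section}
Let $L\subseteq\R^m\times\R^k$ be convex with $\gamma(L)>0$. There is a point $v_0\in\R^k$ such that $\|v_0\|\le\gamma(L)^{-1/2}$ and $\gamma(\{a:(a,v_0)\in L\})\ge\gamma(L)$.
\end{lemma}

\begin{proof}
The function $h(v)=\gamma(\{a:(a,v)\in L\})$ is log-concave by Pr\'ekopa's theorem~\cite{Pre}, and $\E h=\gamma(L)$. Let $v_0=\E[\bg\, h(\bg)]/\E h$. Cauchy--Schwarz in the direction of $v_0$ gives $\|v_0\|\le(\E h^2)^{1/2}/\E h\le(\E h)^{-1/2}$. Two applications of Jensen's inequality give $\ln h(v_0)\ge\E[h\ln h]/\E h\ge\ln\E h$.
\end{proof}

\subsection{Functions on the Cube}

A function $F$ on $\bits^m$ with scalar, vector or matrix values has an expansion $F(x)=\sum_{I\subseteq[m]}\widehat F(I)x^I$, where $x^I=\prod_{i\in I}x_i$. We write $\|F\|_2^2$ for the mean of its squared Euclidean or Frobenius norm under the uniform measure. The noise operator $\noise$ multiplies $\widehat F(I)$ by $\rho^{|I|}$.

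A random vector $\bz\in\bits^m$ is \emph{$D$-wise independent} if $\E[\bz^I]=0$ whenever $1\le|I|\le D$. In that case every polynomial of degree at most $D/2$ has the same mean squared norm at $\bz$ as at a uniform point.

\subsection{Semidefinite Lifts}\label{sec:prelim-lifts}

Taking a preimage under an affine map does not increase $\sxc$. This covers sections and dilations of sets, and sublevel sets of functions. The ball in $\R^n$ is defined by one linear matrix inequality of size $n+1$, so $\sxc(L+tB)\le\sxc(L)+n+1$. We use the following standard form of the factorization theorem~\cite{FMPTW,GPT}.

\begin{lemma}\label{lem:factor}
A nonempty set $L$ with $\sxc(L)\le R$ has a lift $(\mathcal A,A)$ of size at most $R+1$ with the following property. For every affine function $\ell$ that is nonnegative on $L$, there is a matrix $\Lambda\succeq0$ such that $\ell(x)=\langle A(x,y),\Lambda\rangle$ for all $(x,y)\in\mathcal A$.
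\end{lemma}

\begin{proof}
Start from a lift of size $R$, and let $V$ be the range of a feasible matrix of maximal rank. Every feasible matrix has range inside $V$, since otherwise a midpoint would have larger rank. Add to $\mathcal A$ the equations saying that $A(x,y)$ vanishes on $V^\perp$, and restrict $A$ to $V$. The new lift is strictly feasible. Semidefinite duality then gives $\Lambda'\succeq0$ with $\ell(x)-\inf_L\ell=\langle A(x,y),\Lambda'\rangle$ on $\mathcal A$. Append a diagonal entry $1$ to $A$ and a diagonal entry $\inf_L\ell$ to $\Lambda'$.
\end{proof}

The identity in Lemma~\ref{lem:factor} is a system of linear equations in $(\ell,\Lambda)$. So the cone of affine functions that are nonnegative on $L$ also has a lift of size $R+1$. This proves the claim about infinite sparsifiers made after Definition~\ref{def:lift}.

\section{Small Lifts Cannot Avoid Pseudorandom Points}\label{sec:avoid}

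This section proves the only fact about lifts, beyond convexity and the closure properties above, that Theorem~\ref{thm:main} needs.

\begin{proposition}\label{prop:avoid}
Let $0<\rho\le1/2$, let $d\ge128\rho^4m$ be an integer, and let $\bz\in\bits^m$ be $(4d+2)$-wise independent. Every $Q\subseteq\R^m$ with $\sxc(Q)\le R$ satisfies
\[
\Prx\big[\dist(c_0\rho\bz,Q)>4\big]\le7\,(1-\gamma(Q))+8m(R+1)^2e^{-d/4}.
\]
\end{proposition}

\subsection{Positive Semidefinite Polynomials}

The proof uses the following version of the approximation theorem of~\cite{BI}.

\begin{lemma}\label{lem:psd}
Let $0<\rho\le1/2$ and let $d\ge128\rho^4m$ be an integer. Let $F$ be a function on $\bits^m$ whose values are positive semidefinite matrices. There is a matrix polynomial $P$ of degree at most $2d$, positive semidefinite at every point of the cube, such that
\[
\|\noise F-P\|_2^2\le2e^{-d/4}\|F\|_2^2.
\]
\end{lemma}

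\begin{proof}
Put $\lambda=2\rho$. We first construct a positive semidefinite block matrix $G=(G_{I,J})_{I,J\subseteq[m]}$ with
\begin{equation}\label{eq:gram}
\noise F(x)=\sum_{I,J}\lambda^{|I|+|J|}x^Ix^JG_{I,J}
\qquad\text{and}\qquad \|G\|_F^2\le\|F\|_2^2.
\end{equation}

\emph{Step 1: One coordinate.} Write $F(x)=F_0+xF_1$. By compactness we may assume $F(\pm1)\succ0$. Let $X=F_0+\rho F_1$ and $Y=F_0-\rho F_1$. Then $\omega^{-1}Y\preceq X\preceq\omega Y$ for $\omega=(1+\rho)/(1-\rho)$. The positive definite matrix
\[
W=Y^{-1/2}(Y^{1/2}XY^{1/2})^{1/2}Y^{-1/2}
\]
satisfies $WYW=X$. (It is the optimal transport map between two centered Gaussians; see~\cite{BJL}.) If $W\xi=w\xi$, then $w^2\xi^{\top}Y\xi=\xi^{\top}X\xi$. So all eigenvalues of $W$ lie in $[\omega^{-1},\omega]$, and the symmetric matrix $Z=(W-I)(W+I)^{-1}$ has operator norm at most $\rho$.

Let $H=(I-Z)^{-1}Y(I-Z)^{-1}$. Since $W=(I+Z)(I-Z)^{-1}$, we have $X=(I+Z)H(I+Z)$ and $Y=(I-Z)H(I-Z)$. Equivalently,
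\[
F_0=H+ZHZ,\qquad \rho F_1=ZH+HZ.
\]
Thus the positive semidefinite matrix
\[
G=\begin{pmatrix}H&HZ/\lambda\\ ZH/\lambda&ZHZ/\lambda^2\end{pmatrix}
\]
satisfies the identity in \eqref{eq:gram}. Because $\langle ZH,HZ\rangle=\langle H,ZHZ\rangle\ge0$, we get $\|H\|_F\le\|F_0\|_F$ and $2\|HZ\|_F^2\le\rho^2\|F_1\|_F^2$. Also $\|ZHZ\|_F\le\rho\|HZ\|_F$. Hence
\[
\|G\|_F^2\le\|F_0\|_F^2+\Big(\frac14+\frac1{32}\Big)\|F_1\|_F^2\le\|F\|_2^2.
\]

\emph{Step 2: Induction.} We induct on $m$, for matrices of all sizes at once. For each $x'\in\bits^{m-1}$, apply Step~1 to $F(x',\cdot)$. This gives a positive semidefinite function $G'(x')=(G'_{i,j}(x'))_{i,j\in\{0,1\}}$, of twice the matrix size, with $\|G'\|_2\le\|F\|_2$. By linearity,
\[
\noise F(x',x_m)=\sum_{i,j\in\{0,1\}}(\lambda x_m)^{i+j}\,\noise G'_{i,j}(x').
\]
The induction hypothesis applied to $G'$ now gives \eqref{eq:gram}.

\emph{Step 3: Truncation.} Let $P$ be the part of the sum in \eqref{eq:gram} with $|I|,|J|\le d$. Its values are positive semidefinite because $G$ is. Fix $U\subseteq[m]$. The coefficient of $x^U$ in $\noise F-P$ is a sum over the pairs with $I\triangle J=U$ and $\max(|I|,|J|)>d$. In such a pair each set determines the other. So by Cauchy--Schwarz, the sum of $\lambda^{2|I|+2|J|}$ over these pairs is at most
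\[
2\Big(\sum_{|I|>d}\lambda^{4|I|}\Big)^{1/2}\Big(\sum_J\lambda^{4|J|}\Big)^{1/2}
\le2\Big(e^{-d}(1+e\lambda^4)^m(1+\lambda^4)^m\Big)^{1/2}
\le2e^{-d/2+2\lambda^4m}\le2e^{-d/4}.
\]
By Cauchy--Schwarz again, the coefficient has squared norm at most $2e^{-d/4}\sum_{I\triangle J=U}\|G_{I,J}\|_F^2$. Summing over $U$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avoid}}

Put $\beta=1-\gamma(Q)$. We may assume $\beta<1$.

\paragraph{Step 1: A Factorization on the Cube.}
For $\ba\sim N(0,I_m)$ and $x\in\bits^m$ define
\[
h(x)=\Prx[\ba\in Q\mid\sign\ba=x],\qquad b(x)=\E[\ba\,\mathbf 1_Q(\ba)\mid\sign\ba=x].
\]
Then $\|b(x)\|\le\sqrt m$. If $h(x)>0$, then $b(x)/h(x)\in Q$ by convexity.

Consider any $z\in\bits^m$ with $D_z:=\dist(c_0\rho z,Q)>0$. There is a unit vector $t_z$ such that the affine function $a\mapsto t_z\cdot(c_0\rho z-a)-D_z$ is nonnegative on $Q$. Apply Lemma~\ref{lem:factor}, evaluate at $b(x)/h(x)$, and multiply by $h(x)$. This gives positive semidefinite matrices $F(x)$ and $\Lambda_z$ of size at most $R+1$ such that
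\begin{equation}\label{eq:slack}
\langle F(x),\Lambda_z\rangle=t_z\cdot\big(c_0\rho z\,h(x)-b(x)\big)-D_z\,h(x)\qquad\text{for all }x\in\bits^m.
\end{equation}
Here $F(x)=0$ when $h(x)=0$. The right-hand side is at most $2\sqrt m$.

We normalize the factors by a standard rescaling (compare~\cite{BDP,LRS}). Restrict all matrices to the span of the ranges of the $F(x)$, and let $F_*$ maximize the determinant over the convex hull of the $F(x)$. Replace $F(x)$ by $F_*^{-1/2}F(x)F_*^{-1/2}$ and $\Lambda_z$ by $F_*^{1/2}\Lambda_zF_*^{1/2}$, so that the maximizer becomes $I$. First-order optimality gives $\tr(F(x)-I)\le0$. Averaging \eqref{eq:slack} gives $\langle I,\Lambda_z\rangle\le2\sqrt m$. Therefore
\[
\|F(x)\|_F\le R+1,\qquad\|\Lambda_z\|_F\le2\sqrt m.
\]

\paragraph{Step 2: Passing to Low Degree.}
Let $\trunc$ be the operator that applies $\noise$ and then deletes all terms of degree greater than $2d$. Let $P$ be given by Lemma~\ref{lem:psd}, and set
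\[
V(x)=c_0\rho x\,\trunc h(x)-\trunc b(x).
\]
With $z$ fixed, apply $\trunc$ to both sides of \eqref{eq:slack} as functions of $x$, and then evaluate at $x=z$. Since $\langle P(z),\Lambda_z\rangle\ge0$, we obtain
\[
D_z\,\trunc h(z)\le\|V(z)\|+2\sqrt m\,\|\trunc F(z)-P(z)\|_F.
\]
So if $D_z>4$, at least one of the following holds:
\begin{equation}\label{eq:three}
\trunc h(z)<\tfrac12,\qquad\|V(z)\|>1,\qquad2\sqrt m\,\|\trunc F(z)-P(z)\|_F>1.
\end{equation}

\paragraph{Step 3: Second Moments.}
The three polynomials in \eqref{eq:three} have degree at most $2d+1$. Their second moments at $\bz$ can therefore be computed under the uniform measure.

Since $\|1-\trunc h\|_2^2\le\|1-h\|_2^2\le\beta$, the first event has probability at most $4\beta$. Since $\|\trunc F-P\|_2\le\|\noise F-P\|_2$, the third has probability at most $8m(R+1)^2e^{-d/4}$.

For the second event, write $b(x)=c_0x\,h(x)+b'(x)$. Conditionally on $\sign\ba=x$, the variables $\ba_i-c_0x_i$ are independent and centered, with variance at most $1$. Bessel's inequality gives $\|b'(x)\|^2\le h(x)(1-h(x))$.

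Next, $\rho x_i\trunc(x^I)-\trunc(x_ix^I)$ is a multiple of $x^{I\triangle\{i\}}$. If $i\in I$, its coefficient has absolute value at most $\rho^{|I|-1}$. If $i\notin I$, its coefficient is $\rho^{2d+1}$ when $|I|=2d$ and is zero otherwise. Hence
\[
\sum_{i=1}^m\|\rho x_i\trunc h-\trunc(x_ih)\|_2^2\le\sum_{I\ne\emptyset}\widehat h(I)^2\big(|I|\rho^{2|I|-2}+m\rho^{4d+2}\big)\le2\Var[h].
\]
The last step uses $\rho\le1/2$ and $m\rho^{4d+2}\le d\,2^{2-4d}\le1$. It follows that
\[
\|V\|_2^2\le\Big(\sqrt{2\Var[h]}+\sqrt{\E[h(1-h)]}\Big)^2\le3\big(\Var[h]+\E[h(1-h)]\big)=3\beta(1-\beta).
\]
So the second event has probability at most $3\beta$. Adding the three bounds proves the proposition. \qed

\section{A Gaussian Supremum That Is Hard for Small Lifts}\label{sec:hard}

We now prove Theorem~\ref{thm:main}. Sections~\ref{sec:block}--\ref{sec:compare} analyze a single block of coordinates, and Section~\ref{sec:amplify} combines the blocks.

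\subsection{The Process}\label{sec:block}

We begin with a routine first-moment construction of sparse parities.

\begin{lemma}\label{lem:parities}
Let $\Delta,k$ be positive integers and let $m=\Delta k$. There is a map $\chi:\bits^k\to\bits^m$ with $\chi(-u)=-\chi(u)$ such that:
\begin{enumerate}
\item[(i)] for uniform $\bu$, the vector $\chi(\bu)$ is $\lfloor k/(100\Delta^{2/3})\rfloor$-wise independent;
\item[(ii)] if $u$ and $u'$ differ in at most $2^{-10}k$ coordinates, then $\chi(u)\cdot\chi(u')\ge m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each coordinate of $\chi$ be a product of five coordinates of $u$, with all $5m$ indices chosen independently and uniformly from $[k]$. A product of $j$ coordinates of $\chi$ has mean zero unless its $5j$ indices can be matched into equal pairs. That happens with probability at most $(5j/k)^{5j/2}$. For $j\le k/(100\Delta^{2/3})$,
\[
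\binom mj\Big(\frac{5j}k\Big)^{5j/2}\le\Big(e\,5^{5/2}\Delta\,(j/k)^{3/2}\Big)^j\le6^{-j}.
\]
So (i) fails with probability at most $1/5$.

Let $\deg(i)$ be the number of occurrences of the index $i$. Then $\E\sum_i\deg(i)^2\le30\Delta^2k$, so $\sum_i\deg(i)^2\le64\Delta^2k$ with probability at least $1/2$. In that case, by Cauchy--Schwarz, any set of at most $2^{-10}k$ indices occurs at most $m/4$ times in total. This gives (ii).
\end{proof}

From now on fix
\[
\Delta=2^{363},\qquad\kappa=2^{23}\sqrt\Delta,\qquad\rho=\frac{8\kappa}\Delta,\qquad m=\Delta k,\qquad d=\lceil128\rho^4m\rceil=\lceil2^{-252}k\rceil.
\]
The first three are absolute constants, and $\rho\le1/2$. For large $k$ we have $4d+2\le2^{-249}k\le k/(100\Delta^{2/3})$. Thus Proposition~\ref{prop:avoid} applies to $\bz=\chi(\bu)$.

Write points of $\R^{m+k}$ as $x=(a,v)$ with $a\in\R^m$ and $v\in\R^k$. Define
\[
T_0=\{(\chi(u),\kappa u):u\in\bits^k\},\qquad f=f_{T_0},\qquad p(x)=\big(c_0\rho\,\chi(\sign v),\,0\big).
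\]
The set $T_0$ is symmetric and its vectors have length at most $2\kappa\sqrt k$. So $f$ is a $2\kappa\sqrt k$-Lipschitz seminorm.

\begin{lemma}\label{lem:drift}
For large $k$ there is a set $\mathcal G\subset\R^{m+k}$ with $\gamma(\mathcal G)\ge1-e^{-\Omega(k)}$ such that every $x\in\mathcal G$ satisfies $\|x\|\le2\sqrt m$, $f(x)\ge\kappa k/2$, and
\[
f\big((1-s)x+s\,p(x)\big)\ge f(x)+s\kappa k\qquad\text{for all }s\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be defined by the conditions
\[
\|x\|\le2\sqrt m,\qquad\max_u|a\cdot\chi(u)|\le2\sqrt\Delta\,k,\qquad0.6k\le\|v\|_1\le k,\qquad\#\{i:|v_i|\le2^{-11}\}\le2^{-11}k.
\]
The second fails with probability at most $2^{k+1}e^{-2k}$. The first and third fail with probability $e^{-\Omega(k)}$ by Gaussian concentration. So does the fourth, by Hoeffding's inequality, since each index is counted with probability at most $2^{-11}c_0$. On $\mathcal G$ we have $\kappa k/2\le f(x)\le2\kappa k$.

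Fix $x\in\mathcal G$. Let $u=\sign v$, let $u^*$ attain the maximum defining $f(x)$, and let $W=\{i:u_i^*\ne u_i\}$. Comparing the values at $u^*$ and $u$ gives $2\kappa\sum_{i\in W}|v_i|\le4\sqrt\Delta\,k$. That is, $\sum_{i\in W}|v_i|\le2^{-22}k$. Hence
\[
|W|\le2^{-11}k+2^{11}\cdot2^{-22}k=2^{-10}k,
\]
and $\chi(u^*)\cdot\chi(u)\ge m/2$ by Lemma~\ref{lem:parities}. Using $u^*$ as a candidate at the new point, and recalling that $\rho m=8\kappa k$, we get
\[
f\big((1-s)x+s\,p(x)\big)\ge(1-s)f(x)+\frac{sc_0\rho m}2\ge f(x)+s(4c_0-2)\kappa k.
\]
Finally, $4c_0-2>1$.
\end{proof}

\subsection{Spreading Out the Tail}\label{sec:spread}

In this subsection and the next, assume that
\begin{equation}\label{eq:standing}
0<\beta\le\beta_0\qquad\text{and}\qquad k\ge\beta^{-10},
\end{equation}
where $\beta_0$ is a sufficiently small absolute constant. Then $k$ is large, and each error term below of the form $\mathrm{poly}(k)e^{-\Omega(k)}$ is at most $k^{-1/5}\le\beta^2$.

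Choose $\theta$ so that $K_0=\{f\le\theta\}$ has measure $1-\beta$. Since $K_0$ meets $\mathcal G$, we have $\theta\ge\kappa k/2$. Define $\tau$, $s$ and $\eta$ by
\[
\tail(\tau)=\beta,\qquad s=\frac{\tau}{200\Delta\sqrt k},\qquad\eta=\exp\Big(-\frac{\tau^2}{1600\Delta}\Big).
\]
By Fact~\ref{fact:gauss}(ii), we have $s\le1/2$ and
\begin{equation}\label{eq:eta}
\beta\le\eta\le\beta^{1/(1600\Delta)}.
\end{equation}

Let $\Psi(x)=(1-s)x+s\,p(x)$. This map preserves $\sign v$, and on each region of constant $\sign v$ it is an affine bijection with Jacobian $(1-s)^{m+k}$. Let $\nu$ be the Gaussian measure conditioned on $\{f>\theta\}$, and let $\nu'$ be the law of $\Psi^{-1}(\by)$ for $\by\sim\nu$.

The density of $\nu$ with respect to $\gamma$ equals $1/\beta$ on the tail. The next lemma says that most of $\nu'$ has much smaller density.

\begin{lemma}\label{lem:spread}
Every measurable $E\subseteq\R^{m+k}$ satisfies $\nu'(E)\le2\eta+(\eta/\beta)\,\gamma(E)$.
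\end{lemma}

\begin{proof}
The law of $\Psi(\bg)$ has density
\[
J(y)=(1-s)^{-(m+k)}\exp\Big(\frac{\|y\|^2-\|\Psi^{-1}(y)\|^2}2\Big)
\]
with respect to $\gamma$. In other words, $\gamma(E)=\int_{\Psi(E)}J\,d\gamma$ for all $E$. We show that $J$ is large on most of the tail.

Let $y\in\mathcal G$, $p=p(y)$ and $w=y-p$. Then $\|p\|\le\sqrt m$ and $\|w\|\le3\sqrt m$. Also $\Psi^{\pm1}(y)=p+(1-s)^{\pm1}w$. Therefore
\begin{align*}
\ln\frac{J(\Psi(y))}{J(y)}&=\frac{\|\Psi(y)\|^2-2\|y\|^2+\|\Psi^{-1}(y)\|^2}2\\
&=\frac{s^2(2-s)^2}{2(1-s)^2}\,\|w\|^2+\frac{s^2}{1-s}\,p\cdot w\ \le\ 50s^2m=\frac{\tau^2}{800\Delta}.
\end{align*}
Thus $J(\Psi(y))\le\eta^{-2}J(y)$ on $\mathcal G$.

Let $E_0=\{y\in\mathcal G:f(y)>\theta,\ J(y)<1/\eta\}$. On $\Psi(E_0)$ we have $J\le\eta^{-3}$, and $f>\theta+s\kappa k$ by Lemma~\ref{lem:drift}. Since $f$ is $2\kappa\sqrt k$-Lipschitz, $\Psi(E_0)$ is disjoint from $K_0+(s\sqrt k/2)B$. By Fact~\ref{fact:gauss}(i) and (ii),
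\[
\gamma(\Psi(E_0))\le\beta\exp(-\tau s\sqrt k/2)=\beta\eta^4.
\]
Hence $\gamma(E_0)=\int_{\Psi(E_0)}J\,d\gamma\le\beta\eta$. As $1-\gamma(\mathcal G)\le\beta^2\le\beta\eta$, we conclude that $\nu(\{J<1/\eta\})\le2\eta$. Finally,
\[
\nu'(E)=\nu(\Psi(E))\le2\eta+\frac1\beta\,\gamma\big(\Psi(E)\cap\{J\ge1/\eta\}\big)\le2\eta+\frac\eta\beta\int_{\Psi(E)}J\,d\gamma=2\eta+\frac\eta\beta\,\gamma(E).\qedhere
\]
\end{proof}

\subsection{Comparing the Two Measures on a Small Lift}\label{sec:compare}

By Lemma~\ref{lem:spread}, the set $K_0$ has $\nu'(K_0)\ge1-3\eta$, while $\nu(K_0)=0$. No set with a small lift can behave in this way.

\begin{lemma}\label{lem:compare}
If $L\subseteq\R^{m+k}$ has $\sxc(L)\le e^{d/20}$, then $\nu'(L)\le\nu(L)+11\eta$.
\end{lemma}

\begin{proof}
If $\gamma(L)<\beta$, then $\nu'(L)\le3\eta$ by Lemma~\ref{lem:spread}. So assume $\gamma(L)\ge\beta$.

\emph{Step 1: Locating points of $L$.} Lemma~\ref{lem:section} gives $v_0$ with $\|v_0\|\le\beta^{-1/2}$ such that $L_0=\{a:(a,v_0)\in L\}$ has measure at least $\beta=1-\tail(-\tau)$. The set $Q=L_0+2\tau B$ has $\gamma(Q)\ge1-\beta$ and $\sxc(Q)\le e^{d/20}+m+1$.

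Call $u\in\bits^k$ \emph{good} if $\dist(c_0\rho\chi(u),Q)\le4$. By Proposition~\ref{prop:avoid}, the fraction of $u$ that are not good is at most
\[
7\beta+8m\,(e^{d/20}+m+2)^2e^{-d/4}\le8\beta.
\]
By Lemma~\ref{lem:spread}, the points $(a,v)$ for which $\sign v$ is not good have $\nu'$-measure at most $10\eta$.

For good $u$, choose $e_u\in\R^m$ with $\|e_u\|\le2\tau+5$ and $(c_0\rho\chi(u)+e_u,v_0)\in L$. For all other $u$ set $e_u=0$.

\emph{Step 2: Convexity.} Define $\Xi(a,v)=(a,v)+s\,(e_{\sign v},v_0)$. If $x=(a,v)\in L$ and $u=\sign v$ is good, then
\[
\Xi(\Psi(x))=(1-s)x+s\,\big(c_0\rho\chi(u)+e_u,\,v_0\big)\in L.
\]
Since $\Psi$ carries $\nu'$ to $\nu$, it follows that
\begin{equation}\label{eq:pushed}
\nu'(L)\le10\eta+\frac1\beta\Prx\big[f(\bg)>\theta,\ \Xi(\bg)\in L\big].
\end{equation}

\emph{Step 3: Removing $\Xi$.} The map $\Xi$ moves each point by at most
\[
\zeta:=s\,(2\tau+5+\beta^{-1/2})=O\big(1/(\beta\sqrt k)\big)=O(\beta^4).
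\]
It first shifts $a$ by a vector that depends only on $v$, and then shifts $v$ by a fixed vector. Apply Fact~\ref{fact:gauss}(iii) to each shift, conditioning on $v$ for the first. This shows that the law of $\Xi(\bg)$ is within total variation distance $2\zeta$ of $\gamma$.

If $f(\bg)>\theta+2\kappa\sqrt k\,\zeta$, then $f(\Xi(\bg))>\theta$. So the probability in \eqref{eq:pushed} is at most
\[
\gamma(L\setminus K_0)+2\zeta+\Prx\big[\theta<f(\bg)\le\theta+2\kappa\sqrt k\,\zeta\big].
\]
The first term equals $\beta\nu(L)$. By \eqref{eq:anti} and $\theta\ge\kappa k/2$, the last term is at most $4\zeta\sqrt{\Delta+1}$. Hence $\nu'(L)\le\nu(L)+10\eta+O(\beta^3)\le\nu(L)+11\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:amplify}

Let $q$ be a positive integer and define $\beta$ by $(1-\beta)^q=1/2$. Then $1/(2q)\le\beta\le1/q$. Assume for now that \eqref{eq:standing} holds. Let $K=K_0^q\subset(\R^{m+k})^q$, so that $\gamma(K)=1/2$. Let $\mu$ be the Gaussian measure conditioned on $K_0$. On one block we have $\gamma=(1-\beta)\mu+\beta\nu$.

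\paragraph{Step 1: A Bounded Density.}
Let $\nu_1$ be the measure whose density with respect to $\gamma$ is $\mathbf 1_{K_0}\min(d\nu'/d\gamma,\ \eta/\beta)$. It agrees with $\nu'$ outside $E=K_0^c\cup\{d\nu'/d\gamma>\eta/\beta\}$. By Lemma~\ref{lem:spread}, its missing mass is
\[
\nu'(E)-\frac\eta\beta\,\gamma(E\cap K_0)\le2\eta+\frac\eta\beta\,\gamma(K_0^c)=3\eta.
\]
Add a multiple of $\mu$ to $\nu_1$ to obtain a probability measure $\nu''$. It is within total variation distance $3\eta$ of $\nu'$, and $d\nu''/d\mu\le\eta/\beta+1\le2\eta/\beta$. Set
\[
\widetilde\gamma=(1-\beta)\mu+\beta\nu''.
\]

\paragraph{Step 2: Replacing One Block at a Time.}
By Lemma~\ref{lem:compare}, every $L'\subseteq\R^{m+k}$ with $\sxc(L')\le e^{d/20}$ satisfies $\widetilde\gamma(L')\le\gamma(L')+14\beta\eta$. Now let $L\subseteq(\R^{m+k})^q$ have $\sxc(L)\le e^{d/20}$. Fixing all blocks but one gives a set $L'$ of the kind just considered. Replacing the factors $\gamma$ by $\widetilde\gamma$ one after another, we obtain
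\begin{equation}\label{eq:hybrid}
\widetilde\gamma^{\otimes q}(L)\le\gamma(L)+14q\beta\eta\le\gamma(L)+14\eta.
\end{equation}

\paragraph{Step 3: The Replaced Blocks Are Hidden.}
We have
\[
\int\Big(\frac{d\widetilde\gamma}{d\mu}\Big)^2d\mu=1+\beta^2\int\Big(\frac{d\nu''}{d\mu}-1\Big)^2d\mu\le1+2\beta\eta.
\]
So the density of $\widetilde\gamma^{\otimes q}$ with respect to $\mu^{\otimes q}$ has variance at most $e^{2\eta}-1\le7\eta$. The total variation distance between these two measures is therefore at most $2\sqrt\eta$. Since $\mu^{\otimes q}(L)=2\gamma(K\cap L)$, inequality \eqref{eq:hybrid} gives $2\gamma(K\cap L)\le\gamma(L)+16\sqrt\eta$. Consequently
\begin{equation}\label{eq:final}
\dG(K,L)=\frac12+\gamma(L)-2\gamma(K\cap L)\ge\frac12-16\sqrt\eta.
\end{equation}

\paragraph{Step 4: Choosing the Parameters.}
Take $q=\lceil\delta^{-C_1}\rceil$. By \eqref{eq:eta} and $\delta<1/2$, a large absolute constant $C_1$ ensures that $\beta\le\beta_0$ and $16\sqrt\eta<\delta$. Take $k=\lfloor n/(q(\Delta+1))\rfloor$. If $C$ is a large enough absolute constant and $n\ge\delta^{-C}$, then
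\[
k\ge\beta^{-10},\qquad d/20\ge\delta^Cn,\qquad4/\sqrt k\le\delta^{-C}/\sqrt n.
\]
Place $q$ disjoint blocks of $m+k$ coordinates in $\R^n$, and let $T$ be the union of the copies of $T_0/\theta$ in these blocks. Its vectors have length at most $2\kappa\sqrt k/\theta\le4/\sqrt k$. The set $\{f_T\le1\}$ is the product of $K_0^q$ with the space of unused coordinates. Applying \eqref{eq:final} to each section of $L$ obtained by fixing the unused coordinates, and averaging, completes the proof. \qed

\section{Proofs of the Applications}\label{sec:apps}

\subsection{Sparsifiers of Gaussian Suprema}

\begin{proof}[Proof of Theorem~\ref{thm:suprema}]
Apply Theorem~\ref{thm:main} with $\delta=1/20$ and $n=\lfloor(300\eps)^{-2}\rfloor$. For small $\eps$ this is permitted, and $f_T$ is $1$-Lipschitz. Its median is $1$, and its variance is at most $1$ by the Gaussian Poincar\'e inequality. So $0<w(T)\le2$.

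Suppose that $\sxc(\psi)\le\exp(20^{-C}n)$. Then $L=\{\psi\le1\}$ satisfies $\dG(K,L)>0.45$. Every point of $K\triangle L$ has $|f_T-\psi|>3\eps\,w(T)$ or $|f_T-1|\le6\eps$. By \eqref{eq:anti}, the second event has probability at most $13\eps\sqrt n<0.05$. Hence the first has probability greater than $0.4$.
\end{proof}

\subsection{Convex Sets of Bounded Width}

As in the lower bound of~\cite{DNOS}, we embed dilates of a hard set as sections of a narrow one. We control the dilation by a maximum of many Gaussians, whose small fluctuations give the fourth power of $r$.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $T$ and $K$ be given by Theorem~\ref{thm:main} with $\delta=1/20$ and $n=\lfloor(r^2/(3000\eps))^2\rfloor$. For small $\eps$ this is permitted, and $n\ge r^4$. Let $M=\lceil1/\tail(r/2)\rceil$ and define
\[
K'=\Big\{(z,x)\in\R^M\times\R^n:\ z_i+\frac r2\,t\cdot x\le r\ \text{ for all }i\in[M],\ t\in T\Big\}.
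\]
Each normal vector has length at least $1$, so $K'$ has geometric width at most $r$. Write $Z=\max_iz_i$. When $Z<r$, the section of $K'$ at $z$ is $(2-2Z/r)K$.

For Gaussian $z$, the density of $Z$ at any $y\in[r/2,\ r/2+1/r]$ is
\[
M\varphi(y)\,(1-\tail(y))^{M-1}\ge\frac{\varphi(r/2)}{e\,\tail(r/2)}\cdot\frac14\ge\frac r{22}.
\]
Here we used Fact~\ref{fact:gauss}(ii) and the inequality $(1-t)^{1/t}\ge1/4$ for $0<t\le1/2$. So the event $0\le Z-r/2\le r/(40\sqrt n)$ has probability at least $r^2/(880\sqrt n)$. On this event the section of $K'$ is $e^\xi K$ with $|\xi|\le1/(10\sqrt n)$.

Suppose that $\sxc(L)\le\exp(20^{-C}n)$, and let $L_z$ be its section at such a $z$. By Fact~\ref{fact:gauss}(iii) and Theorem~\ref{thm:main},
\[
\dG(e^\xi K,L_z)\ge\dG(K,e^{-\xi}L_z)-\frac1{10}>\frac13.
\]
Hence $\dG(K',L)\ge r^2/(2640\sqrt n)>\eps$.
\end{proof}

\subsection{Convex and Unrestricted Networks}

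\begin{proof}[Proof of Theorem~\ref{thm:networks}]
For (i), let $D=\lceil288\,\delta^{-2C}\eps^{-3}\rceil$ and $\xi=\eps/(6\sqrt n)$. Suppose that $\|f_T-\psi\|_{L^2(\gamma)}\le2\delta^{-C}/\sqrt{nD}$. Then \eqref{eq:anti} and Chebyshev's inequality give
\[
\dG(K,\{\psi\le1\})\le\Prx[|f_T(\bg)-1|\le\xi]+\Prx[|f_T(\bg)-\psi(\bg)|>\xi]\le3\xi\sqrt n+\frac{4\delta^{-2C}}{nD\xi^2}\le\eps.
\]
The truncation of the Hermite expansion of $f_T$ to degree $D$ has squared error at most $\E\|\nabla f_T\|^2/D\le\delta^{-2C}/(nD)$. This gives the polynomial.

That polynomial has at most $(n+1)^D$ Hermite terms, with coefficients of size $O_\delta(1)$. Each Hermite term involves at most $D$ variables, and so is a combination of $O_D(1)$ powers of unit linear forms, with coefficients of size $O_D(1)$. By piecewise linear interpolation, each such power is within $\alpha$ in $L^2(\gamma)$ of a linear combination of $O_D(1/\alpha)$ ReLU neurons. Taking $\alpha$ to be a sufficiently small constant times $n^{-D-1}$ gives the network.

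For (ii), order the $N$ hidden neurons so that
\[
y_j=\max\Big(0,\ \ell_j(x)+\sum_{i<j}w_{ji}y_i\Big),\qquad\psi(x)=\ell(x)+\sum_jw_jy_j,
\]
where $\ell$ and the $\ell_j$ are affine and all the weights $w_{ji},w_j$ are nonnegative. Consider the linear inequalities
\[
y_j\ge0,\qquad y_j\ge\ell_j(x)+\sum_{i<j}w_{ji}y_i\quad(j\in[N]),\qquad\ell(x)+\sum_jw_jy_j\le1.
\]
By induction on $j$, every solution $y$ is coordinatewise at least the vector of true activations. So these inequalities form a lift of $\{\psi\le1\}$ of size $2N+1$. Theorem~\ref{thm:main} gives $2N+1>\exp(\delta^Cn)$.
\end{proof}

\begin{thebibliography}{DNOS24}\small

\bibitem[AXK17]{AXK} B.~Amos, L.~Xu, and J.~Z. Kolter. Input convex neural networks. In \emph{ICML}, 2017.

\bibitem[BDP15]{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 153, 2015.

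\bibitem[BHK+19]{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra, and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM Journal on Computing}, 48, 2019.

\bibitem[BI26]{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}. Preprint, arXiv:2612.35578, 2026.

\bibitem[BJL19]{BJL} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expositiones Mathematicae}, 37, 2019.

\bibitem[Bor75]{Bor} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.

\bibitem[CLRS16]{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{Journal of the ACM}, 63, 2016.

\bibitem[DNOS24]{DNOS} A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv preprint, November 2024.\bibitem[DNS24]{DNS} A.~De, S.~Nadimpalli, and R.~A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. In \emph{FOCS}, 2024. arXiv:2311.08575.

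\bibitem[DS21]{DS} A.~De and R.~A. Servedio. Weak learning convex sets under normal distributions. In \emph{COLT}, 2021.

\bibitem[FMP+15]{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 62, 2015.

\bibitem[GHK26]{GHK} Y.~Gorodzha, S.~Hoehner, and G.~Kur. Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions. arXiv:2610.34651, 2026.

\bibitem[GPT13]{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 2013.

\bibitem[Gri01]{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem[HL24]{HL} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv preprint, 2024.

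\bibitem[KMR17]{KMR} P.~Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.

\bibitem[KOS08]{KOS} A.~Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[LRS15]{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

\bibitem[Nad26]{Nad} S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

\bibitem[O'D04]{OD} R.~O'Donnell. Hardness amplification within NP. \emph{Journal of Computer and System Sciences}, 69, 2004.

\bibitem[Pr\'e73]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem[Sch08]{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

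\bibitem[Yan91]{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.

\end{thebibliography}

\end{document}
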